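# Multiplicative Bias Correction and Top Incomes: A Sharp Tail-Index Threshold for Lorenz Curves Based on the Gamma Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately inequality can be measured from a bias-corrected Gamma kernel estimate of an income density. The density is assumed to be smooth and positive on $[0,\infty)$ with a Pareto-type tail of index $\rho>1$. The smoothing parameter $b$ is nonrandom, with $b\to0$ and $nb^{1/2}\to\infty$. We show that the Terrell–Scott correction adds mass to the sparse tail and that the Jones–Linton–Nielsen correction removes mass from it, by amounts given by a Poisson limit. Under a nondegeneracy condition on the leading bias, the Lorenz curve of either estimator can be made root-$n$ equivalent to the empirical one if and only if $\rho>3$. For $\rho<3$, the best attainable rate is exactly $n^{-4(\rho-1)/(5\rho+1)}$. For positive-part additive corrections with bias $O(b^m)$, the threshold is $(5m-1)/(2m-1)$, which always exceeds $5/2$. The same holds for the iterated Jones–Linton–Nielsen estimator, except possibly at finitely many $\rho$ for each $m$. Switching the correction off beyond an explicit cutoff makes root-$n$ equivalence attainable for every $\rho>2$.

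**Keywords:** Asymmetric kernel; Gini coefficient; heavy tail; plug-in property; Poisson approximation.
**JEL Classification Codes:** C13; C14; D31.
**MSC Codes:** 62G07; 62G20; 62G32.

## 1 Introduction

This paper has two aims. The first is to find the limit of what multiplicative bias correction ("MBC") can achieve when an estimated income density is used to measure inequality. The second is to modify the estimators so that they pass this limit.

Let $X_1,\dots,X_n$ be independent incomes with density $f$ on $[0,\infty)$. The Gamma kernel estimator of Chen (2000) is
$$\hat f_b(x)=\frac1n\sum_{i=1}^nK_{x,b}(X_i),\qquad K_{x,b}(u)=\frac{u^{x/b}e^{-u/b}}{b^{x/b+1}\Gamma(x/b+1)}.\tag{1}$$
Hirukawa and Sakudo (2012, "HS") apply to it the corrections of Terrell and Scott (1980, "TS") and Jones, Linton and Nielsen (1995, "JLN"). The corrected estimators are nonnegative and improve the mean integrated squared error ("MISE") from $O(n^{-4/5})$ to $O(n^{-8/9})$. HS also indicate that iteration brings the rate as close to the parametric one as desired. Their motivation includes the long, sparse tail of income data and the effect of misspecification on inequality measures.

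Both corrections are built on a linearization that requires many observations within reach of the kernel. In the sparse tail the linearization fails. The failure does not affect the order of the MISE, because the density is small there. Inequality measures, however, weight the tail by income.

We find the resulting error to first order. If the tail index is $\rho$, the estimated mean acquires an error of order $(nb^{1/2})^{-(\rho-1)/(\rho+1/2)}$, which is positive for TS and negative for JLN. Renormalization does not remove this error, and undersmoothing increases it. Provided the ordinary $O(b^2)$ bias is nondegenerate, balancing the two errors gives a threshold at $\rho=3$ for the Lorenz curve. By comparison, the empirical Lorenz curve is root-$n$ consistent whenever $\rho>2$ (Goldie, 1977). The gap covers empirically relevant values: HS report tail index estimates of about 1.6 to 3 for Brazil and 4 to 5 for the U.S.

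Among related papers, Igarashi and Kakizawa (2018) re-examine the JLN variance, and Igarashi and Kakizawa (2020) develop corrections of arbitrary order for asymmetric kernels. Ouimet (2026) studies minimaxity of (1) under $L^p$ loss. These papers concern the error in the density itself. Bickel and Ritov (2003) and Giné and Nickl (2008) study when a density estimator can replace the empirical distribution at the root-$n$ scale. The closest precedent for our mechanism is Hall and Murison (1993). They show that the effect on integrated squared error of truncating and renormalizing a higher-order kernel estimator depends on the tail weight of $f$. We are not aware of earlier work giving the limit or the sign of the tail distortion of MBC estimators, or the thresholds it implies.

Section 2 defines the estimators and describes their tail mass. Section 3 derives the lower bound for Lorenz curves and presents the modified estimator. Section 4 concludes, and the Appendix contains the proofs.

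We write $F$ and $F_n$ for the true and empirical distributions, and put $S=1-F$ and $S_n=1-F_n$. For a measure $\nu$, let $K_b\nu(x)=\int K_{x,b}\,d\nu$; a function is identified with the measure having it as density. The standard normal density is $\phi$, and $\phi_c(z)=c^{1/2}\phi(c^{1/2}z)$. The relation $\asymp$ means that the ratio is bounded away from zero and infinity.

## 2 Tail Mass of MBC Estimators

### 2.1 Definitions of the Estimators

Throughout, $\tilde f$ is one of the following estimators, and the fixed integer $m\ge2$ is its order.

**TS.** For $c\in(0,1)$, let $\tilde f=\hat f_b^{1/(1-c)}\hat f_{b/c}^{-c/(1-c)}$. Here $m=2$.

**JLN.** Starting from $\nu_0=F_n$, let
$$U_t=K_b\nu_t,\qquad d\nu_{t+1}=d\nu_t/U_t,\qquad \tilde f=U_0U_1\cdots U_{m-1}.\tag{2}$$
The case $m=2$ is the JLN estimator. Larger $m$ gives the iterates in Section 2.3 of HS.

**Positive-part additive ("PA").** Fix $1=c_1>\dots>c_m>0$. Let the weights $w_i$ solve $\sum_iw_i=1$ and $\sum_iw_ic_i^{-j}=0$ for $1\le j<m$. Put $\tilde f=\max\{0,\sum_iw_i\hat f_{b/c_i}\}$.

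Let $\bar f$ be the nonrandom function obtained by replacing $F_n$ with $F$. The coefficient of $b^i$ in the expansion of $K_bf$ is denoted by $\mathcal D_if$, so that
$$\mathcal D_1f=f'+\tfrac12xf'',\qquad \mathcal D_2f=f''+\tfrac56xf'''+\tfrac18x^2f''''.$$
Lemma 1 in the Appendix shows that $\bar f=f+b^mq+O(b^{m+1}f)$ uniformly in $x$, where
$$q=\begin{cases}c^{-1}\{(\mathcal D_1f)^2/(2f)-\mathcal D_2f\}&\text{for TS},\\ (-1)^{m-1}f\,\mathcal D_1^{m-1}(\mathcal D_1f/f)&\text{for JLN},\\ (-1)^{m-1}(c_1\cdots c_m)^{-1}\mathcal D_mf&\text{for PA}.\end{cases}\tag{3}$$

Each estimator has a counterpart for a Poisson process $\eta$ on $\mathbb R$ with constant intensity $\lambda$. Replace $F_n$ by $\eta$ and $K_{b/c}$ by convolution with $\phi_c$, and let $T(\eta)$ be the value of the result at the origin. Define
$$M(\lambda)=\frac{E\,T(\eta)}{\lambda},\qquad \kappa(\gamma)=\gamma\int_0^\infty\{M(\lambda)-1\}\lambda^{\gamma-1}d\lambda\quad(0<\gamma<1).\tag{4}$$
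These functions depend only on the estimator. The Appendix shows that the integral converges absolutely.

### 2.2 Asymptotic Properties

#### 2.2.1 Asymptotic Results

**Assumption 1.** The density $f$ is positive and infinitely differentiable on $[0,\infty)$. For some $A>0$ and $\rho>1$, as $x\to\infty$, $f(x)\sim Ax^{-\rho-1}$ and $f^{(j)}(x)=O(x^{-\rho-1-j})$ for every $j$.

**Assumption 2.** The sequence $b=b_n$ is nonrandom, $b\to0$, and $N:=nb^{1/2}\to\infty$.

The Pareto distribution and the two mixtures in the simulations of HS (their Distributions 6, 9 and 10) satisfy Assumption 1 with $\rho=2$. Assumption 2 is the usual condition for consistency of (1) at interior points.

For $0\le k<\rho$, put
$$x_n=(AN)^{1/(\rho+1/2)},\qquad \gamma_k=\frac{\rho-k}{\rho+1/2},\qquad \Delta_k=\frac{Ax_n^{k-\rho}}{\rho-k}\asymp N^{-\gamma_k}.$$
Near $x_n$ there is about one observation per standard deviation of the kernel, and $\Delta_k\sim\int_{x_n}^\infty x^kf$.

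**Theorem 1.** *Under Assumptions 1 and 2, for $0\le k<\rho$,*
$$\int_0^\infty x^k\tilde f\,dx=\frac1n\sum_{i=1}^nX_i^k+b^m\int_0^\infty x^kq\,dx+\kappa(\gamma_k)\Delta_k+o_p(n^{-1/2}+b^m+\Delta_k).\tag{5}$$
*Moreover, for each $\tau>0$,*
$$\frac{\int_{\tau x_n}^\infty\tilde f}{\int_{\tau x_n}^\infty f}\ \xrightarrow{p}\ \rho\int_1^\infty M\{(\tau v)^{-\rho-1/2}\}\,v^{-\rho-1}dv.\tag{6}$$

**Theorem 2.**

*(a) For TS and PA, $M(\lambda)>1$ for all $\lambda>0$. Hence $\kappa>0$.*

*(b) For JLN with $m=2$, $M(\lambda)<1$ for all $\lambda>0$. Hence $\kappa<0$.*

*(c) For JLN of any order, $M(0+)=m^{-1/2}$, and $\kappa$ has at most finitely many zeros in $(0,\gamma]$ for each $\gamma<1$.*

#### 2.2.2 Discussions

**Top Incomes.** The expected number of observations above $\tau x_n$ has order $(x_n/b)^{1/2}$, which diverges. Hence $S_n(\tau x_n)/S(\tau x_n)\to1$ in probability. By (6), the corresponding ratio has a different limit for TS, PA and the basic JLN estimator. For JLN, the fraction of tail mass that is lost approaches $1-m^{-1/2}$ as $\tau\to\infty$. This is about 29% after one correction and 50% after three.

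**Normalization.** The constant $\int\tilde f$ contains a distortion of order $\Delta_0$, and $\Delta_0=o(\Delta_k)$ for $k>0$. Dividing by this constant therefore leaves the term $\kappa(\gamma_k)\Delta_k$ in every positive moment of order $k<\rho$.

**Higher Moments.** When $m=2$, the quantities $b^2$ and $\Delta_k$ can both be made $o(n^{-1/2})$ exactly when $\rho>(7k+2)/3$. For the second moment, which enters the coefficient of variation, the requirement is $\rho>16/3$.

## 3 Applications to Inequality Measures

### 3.1 A Lower Bound for Lorenz Curves

Let $Q$ and $\mu$ be the quantile function and the mean of $F$. Its Lorenz curve and Gini coefficient are $L(p)=\mu^{-1}\int_0^pQ$ and $G=1-2\int_0^1L$. Write $(L_n,G_n)$ for those of $F_n$, and $(\tilde L,\tilde G)$ for those of the density $\tilde f/\int\tilde f$. Define
$$B(v)=\int_v^\infty q-S(v)\int_0^\infty q,\qquad \beta(p)=\frac1\mu\left\{\int_0^{Q(p)}B-L(p)\int_0^\infty B\right\}.$$

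Lorenz curves are unaffected by a change of total mass or of scale. The next assumption says that the leading bias is not merely such a change.

**Assumption 3.** The function $q$ is not a linear combination of $f$ and $xf'$.

Lemma 1 shows that this holds for all our estimators whenever $x^2\{xf'(x)/f(x)+\rho+1\}$ is unbounded. This covers $f(x)=\rho(1+x)^{-\rho-1}$ for every $\rho>1$, as well as the two mixtures of HS. Put
$$\rho_m=\frac{5m-1}{2m-1},\qquad \vartheta_m=\frac{2m(\rho-1)}{(2m+1)\rho+m-1},\qquad \varepsilon_n=n^{-1/2}+b^m+\Delta_1.$$

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(a) We have $\|\tilde L-L\|_\infty=O_p(\varepsilon_n)$. For each $p\in(0,1)$,*
$$\tilde L(p)-L_n(p)=b^m\beta(p)-\kappa(\gamma_1)\frac{L(p)}{\mu}\Delta_1+o_p(\varepsilon_n),\tag{7}$$
*and*
$$\tilde G-G_n=-2b^m\int_0^1\beta+\kappa(\gamma_1)\frac{1-G}{\mu}\Delta_1+o_p(\varepsilon_n).\tag{8}$$

*(b) Suppose also that Assumption 3 holds and that $\kappa(\gamma_1)\ne0$. Then some sequence $b$ satisfying Assumption 2 gives $\sqrt n\,\|\tilde L-L_n\|_\infty\xrightarrow{p}0$ if and only if $\rho>\rho_m$.*

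*(c) Under the conditions of (b), if $\rho<\rho_m$, there is $a>0$ such that every sequence $b$ satisfying Assumption 2 gives*
$$P\left(\|\tilde L-L\|_\infty\ge a\,n^{-\vartheta_m}\right)\to1.$$
*Here $\vartheta_m<1/2$, and the rate $n^{-\vartheta_m}$ is attained by $b=n^{-\vartheta_m/m}$.*

By Theorem 2, the condition $\kappa(\gamma_1)\neq0$ always holds for TS, for PA of every order, and for JLN with $m=2$. For JLN with a given $m\ge3$, it holds for all but at most finitely many $\rho\in(1,3]$. We do not know whether exceptional values occur.

### 3.2 Discussions

**Direction of the Error.** Take $m=2$ and the MISE-optimal order $b\asymp n^{-2/9}$. If $\rho<5/2$, then $\Delta_1$ dominates both $b^2$ and the sampling error $G_n-G$; see (A10). Thus
$$(\tilde G-G)/\Delta_1\xrightarrow{p}\kappa(\gamma_1)(1-G)/\mu.$$
With probability tending to one, TS overstates the Gini coefficient and JLN understates it. Assumption 3 is not needed for this conclusion.

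**Comparison with No Correction.** For the three simulation designs of HS mentioned above, $\rho=2$ and $\vartheta_m=2m/(5m+1)$. The best Lorenz rate for TS and the basic JLN estimator is therefore $n^{-4/11}$. The uncorrected estimator (1) has Lorenz error $O_p(b+n^{-1/2}\log n)$, as noted in Section A.3. At its own MISE-optimal order $b\asymp n^{-2/5}$, it is already more accurate than either corrected estimator can be under Assumption 2.

### 3.3 Removing the Distortion via a Cutoff

The distortion can be avoided without knowing $\rho$. Define
$$\check f(x)=\begin{cases}\tilde f(x)&\text{if }x\le N^{1/4},\\ \hat f_b(x)&\text{if }x>N^{1/4},\end{cases}$$
and let $\check L$ be the Lorenz curve of $\check f/\int\check f$. This estimator is nonnegative and equals $\tilde f$ at any fixed point for all large $n$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, with $nb^3\to\infty$. Then $\mathrm{MISE}(\check f)=O(b^{2m}+n^{-1}b^{-1/2})$, and*
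$$\|\check L-L_n\|_\infty=\begin{cases}O_p(b^m)+o_p(n^{-1/2})&\text{if }\rho>2,\\ O_p(b^m+n^{-1+1/\rho}\log n)&\text{if }1<\rho\le2.\end{cases}$$

The condition $nb^3\to\infty$ is the one HS impose for the Gamma kernel. Any such $b$ with $b^m=o(n^{-1/2})$ gives root-$n$ equivalence for all $\rho>2$. For example, JLN with $m=3$, $b=n^{-2/9}$ and the cutoff has this property together with MISE $O(n^{-8/9})$. For efficiency of $L_n$, and for the impossibility of regular estimation of $L$ in the nonparametric model under infinite variance, see [14].

## 4 Conclusion

For smooth positive densities with Pareto-type tails, the TS and JLN corrections of the Gamma kernel estimator misallocate mass among top incomes, in opposite directions. Under Assumptions 1–3, this prevents root-$n$ estimation of the Lorenz curve by either estimator when $\rho<3$. Raising the order cannot lower the threshold to $5/2$, apart from the possible exceptional indices for iterated JLN. A cutoff makes root-$n$ equivalence attainable for all $\rho>2$. The results are asymptotic and concern nonrandom smoothing parameters; we have not evaluated the size of the distortion in finite samples.

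## A Appendix

Throughout, $n$ is large. The positive constants $C$ and $a$ may change from line to line and do not depend on $n$ or on the design point. We write $K_x=K_{x,b}$, and $\|\cdot\|_r$ is the $L^r(P)$ norm.

### A.1 Proof of Theorem 1

Put
$$h(x)=\sqrt{b(x+b)},\qquad d(x,u)=|\sqrt x-\sqrt u|/\sqrt b,\qquad \lambda(x)=nf(x)h(x).$$
If $g$ is any of $1+x$, $f$, $h$ or $\lambda$, then $g(u)/g(x)\le C\{1+d(x,u)\}^C$.

Call a nonrandom kernel $H$ *local* if
$$|H(x,u)|\le Ch(x)^{-1}e^{-a\,d(x,u)^2}.$$
Multiplication by powers of the ratios above preserves locality. The substitution $y=\sqrt{x/b}$ gives $dx/h(x)\le2\,dy$. Hence a local kernel has bounded absolute integrals in each argument, and a composition of local kernels is local.

Stirling's formula gives $K_x(x)\asymp1/h(x)$. Also,
$$\frac{K_x(u)}{K_x(x)}=\exp\left\{-\frac{u-x-x\log(u/x)}b\right\},\qquad(\sqrt u-\sqrt x)^2\le u-x-x\log\frac ux\le\frac{(u-x)^2}u.\tag{A1}$$
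Therefore $K_{x,b/c}(u)$ is local, and $K_{x,b}\le CK_{x,b/c}$ for fixed $c\le1$. Expanding the exponent shows that, as $x/b\to\infty$ and with $h=h(x)$,
$$hK_{x+hy,\,b/c}(x+hz)\to\phi_c(z-y)\quad\text{locally uniformly in }(y,z).\tag{A2}$$
Together with locality, this gives $\int K_{x,b/c}(u)\,dx\to1$, locally uniformly in $u>0$.

Four lemmata are required. All are stated under Assumptions 1 and 2.

**Lemma 1.** *Uniformly in $x\ge0$,*
$$K_bf-f=O\{bf/(1+x)\},\qquad \bar f=f+b^mq+O(b^{m+1}f),\qquad q=O\{f/(1+x)^m\}.$$
*If $x^2(xf'/f+\rho+1)$ is unbounded, then Assumption 3 holds.*

**Lemma 2.** *There is a local kernel $H$, with $\int H(x,u)\,dx\to1$ for each $u>0$, such that*
$$\tilde f=\bar f+\Lambda+R,\qquad\Lambda(x)=\int H(x,u)\,d(F_n-F)(u),$$
*and, for every integer $r\ge1$ and every $\theta\in(0,1)$,*
$$E\left|\frac{R(x)}{f(x)}\right|^r\le\begin{cases}C\lambda(x)^{-r\theta}&\text{if }\lambda(x)\ge1,\\ C\lambda(x)^{1-r}&\text{if }\lambda(x)\le1.\end{cases}$$

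**Lemma 3.** *Let $\xi_n(\tau)=\tilde f(\tau x_n)/f(\tau x_n)$. For distinct $\tau,\tau'>0$,*
$$E\xi_n(\tau)\to M(\tau^{-\rho-1/2}),\qquad \mathrm{Cov}\{\xi_n(\tau),\xi_n(\tau')\}\to0.$$

**Lemma 4.** *Let $H$ be any local kernel with $\int H(x,u)\,dx\to1$ for each $u>0$, and define $\Lambda$ as in Lemma 2. Put $e(v)=\int_v^\infty\Lambda-\{S_n(v)-S(v)\}$. Then $e(v)=o_p(n^{-1/2})$ for each $v\ge0$. For $0<k<\rho$,*
$$\int_0^\infty v^{k-1}E|e(v)|\,dv=\begin{cases}o(n^{-1/2})&\text{if }\rho>2k,\\ O(n^{-1+k/\rho}\log n)=o(\Delta_k)&\text{if }\rho\le2k.\end{cases}$$
*The same bounds hold for $S_n-S$, with $O(n^{-1/2})$ in place of $o(n^{-1/2})$.*

#### A.1.1 Proof of Lemma 1

**Expansion.** Let $\mathcal S^\alpha$ be the class of smooth functions on $[0,\infty)$ with $g^{(j)}=O\{(1+x)^{\alpha-j}\}$ for all $j$. Under the density $K_x$, the first cumulant of $u-x$ is $b$, and the $l$th is $(l-1)!\,b^{l-1}(x+b)$ for $l\ge2$. Its $j$th moment is therefore a linear combination of the terms $b^ix^{j-i}$ with $j/2\le i\le j$.

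For $g\in\mathcal S^\alpha$, apply Taylor's formula with a remainder of order $2J$. By locality, the remainder contributes $O\{h^{2J}(1+x)^{\alpha-2J}\}$. Hence
$$K_bg=\sum_{i<J}b^i\mathcal D_ig+O\{b^J(1+x)^{\alpha-J}\},\qquad \mathcal D_ig=\sum_{j=i}^{2i}a_{ij}x^{j-i}g^{(j)}\in\mathcal S^{\alpha-i},$$
where the $a_{ij}$ are constants and $a_{i,2i}>0$.

Consider families that, for every $J$, have an expansion with $i$th coefficient in $\mathcal S^{\alpha-i}$ and a remainder of this form. This property is preserved by $K_b$, since $K_b$ is local. With the corresponding change in $\alpha$, it is preserved by products, and by real powers when the leading coefficient is $\asymp(1+x)^\alpha$. So $\bar f$ has such an expansion with $\alpha=-\rho-1$, and it remains to identify the coefficients.

For TS, expanding the logarithm gives (3). For PA, use $\sum_iw_ic_i^{-m}=(-1)^{m-1}/(c_1\cdots c_m)$. For JLN, put
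$$g_0=f,\qquad\bar U_t=K_bg_t,\qquad g_{t+1}=g_t/\bar U_t,$$
so that $\bar f=f/g_m$. Since $g_{t+1}-1=(g_t-K_bg_t)/K_bg_t$, induction gives
$$g_t=1+(-b)^t\mathcal D_1^{t-1}(\mathcal D_1f/f)+O(b^{t+1})\qquad(t\ge1).$$
This proves the three estimates.

**Nondegeneracy.** We first show that $q\not\equiv0$. The equations $\mathcal D_ig=0$ and $\mathcal D_1^ig=0$ are Euler equations, so their solutions that are smooth at the origin are polynomials. In particular $\mathcal D_if\not\equiv0$, which settles PA. For JLN, $q\equiv0$ would make $\mathcal D_1f/f$ a polynomial tending to zero, and hence zero. For TS, integration by parts gives $\int x^2\mathcal D_2f=2-5+3=0$, so $\int x^2q>0$.

Now suppose that $q=\alpha_0f+\alpha_1xf'$. Because $q/f=O(x^{-2})$ and $q\not\equiv0$, we must have $\alpha_1\neq0$. Then $xf'/f=-\alpha_0/\alpha_1+O(x^{-2})$, and Assumption 1 forces $\alpha_0/\alpha_1=\rho+1$. Thus $x^2(xf'/f+\rho+1)$ is bounded. ■

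#### A.1.2 Proof of Lemma 2

**Crude Bounds.** Let $n_0$ be the number of observations in $[0,b)$. For a sufficiently small fixed $a_0>0$, put
$$Y(x)=\sum_ie^{-a_0d(x,X_i)^2},\qquad Z(x)=1+n_0e^{-x/(4b)}.$$
Both $Y$ and $Z-1$ are sums of independent $[0,1]$-valued variables, and both have mean at most $C\lambda(x)$. Their $L^r$ norms are therefore at most $C\{1+\lambda(x)\}$. Deleting an observation changes each by at most one. Writing one factor $Y$ as a sum then gives, for integers $r\ge1$ and $s\ge0$,
$$E(Y^rZ^s)\le C\lambda(1+\lambda)^{r+s-1}.$$

Let $I_j=[bj^2,b(j+1)^2)$. By (A1), $K_u(v)\ge a/h(bj^2)$ for $u,v\in I_j$ and $j\ge1$. In (2), it follows that $U_{t-1}\ge a\,\nu_{t-1}(I_j)/h(bj^2)$ on $I_j$. Hence $\nu_t(I_j)\le Ch(bj^2)$ for $t,j\ge1$. Each atom $u\in I_0$ of $\nu_t$ has mass at most $1/K_u(u)\le Cb$. Summing over the intervals gives
$$\int_{d(x,u)\ge D}K_x(u)\,d\nu_t(u)\le Ce^{-aD^2}Z(x)\qquad(t\ge1,\ D\ge0).\tag{A3}$$

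For JLN, (A3) with $D=0$ gives $\tilde f\le C\hat f_bZ^{m-1}$. For TS, $\tilde f\le C\hat f_b$, and for PA, $\tilde f\le C\hat f_{b/c_m}$. In all cases $\tilde f/f\le CYZ^{m-1}/\lambda$. For the local kernels $H$ constructed below, also $|\Lambda|/f\le C(1+Y/\lambda)$. Therefore
$$E|R/f|^r\le C\lambda^{1-r}(1+\lambda)^C.\tag{A4}$$
This proves the moment bound when $\lambda(x)$ is below any fixed constant. For larger $\lambda(x)$ we use Rosenthal's inequality, which gives, for any local $H$,
$$\left\|f(x)^{-1}\int H(x,u)\,d(F_n-F)(u)\right\|_r\le C\lambda(x)^{-1/2}\qquad\text{if }\lambda(x)\ge1.\tag{A5}$$

**TS and PA.** Here $\tilde f/f=\Phi(\mathbf y)$, where $\mathbf y$ has coordinates $\hat f_{b/c_i}(x)/f(x)$, and $(c_1,c_2)=(1,c)$ for TS. The function $\Phi$ is smooth near $\mathbf 1$, and $E\mathbf y=\mathbf1+O(b)$. Take
$$H(x,u)=\sum_i\partial_i\Phi(E\mathbf y)K_{x,b/c_i}(u).$$
Its integral in $x$ tends to $\sum_i\partial_i\Phi(\mathbf1)=1$.

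We have $|R|/f\le C|\mathbf y-E\mathbf y|^2$. This follows from Taylor's formula when $|\mathbf y-E\mathbf y|$ is small, and otherwise from the bound $\Phi(\mathbf y)\le C|\mathbf y|$ established above. Now apply (A5).

**JLN: The Linear Term.** Write $U_t=\bar U_t(1+\delta_t)$ and $P_t=\prod_{j<t}(1+\delta_j)$, so that $\tilde f=\bar fP_m$. Put
$$\chi_t(x,u)=\frac{K_x(u)g_t(u)}{f(u)\bar U_t(x)}.$$
Integrating in the second argument, we have $\int\chi_t\,dF=1$ and $1+\delta_t=\int\chi_tP_t^{-1}dF_n$. Starting from $\sigma_0=0$, define
$$\ell_t=\int\chi_t\,d(F_n-F)-\int\chi_t\sigma_t\,dF,\qquad\sigma_{t+1}=\sigma_t+\ell_t,\qquad V_t=\int\chi_t\sigma_t\,d(F_n-F).$$
These definitions give the identity
$$\delta_t-\ell_t=\int\chi_t\,(P_t^{-1}-1+\sigma_t)\,dF_n-V_t.\tag{A6}$$

Moreover, $f\sigma_t=\int H_t\,d(F_n-F)$, where $H_0=0$ and
$$H_{t+1}(x,v)=H_t(x,v)+f(x)\chi_t(x,v)-\int f(x)\chi_t(x,u)H_t(u,v)\,du.$$
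By the proof of Lemma 1, $f(x)\chi_t(x,u)$ is local, and its integral in $x$ tends to one locally uniformly in $u>0$. It follows that every $H_t$ is local and that $\int H_t(x,v)\,dx\to1$ for $t\ge1$. Take $H=(\bar f/f)H_m$. Then $R=\bar f(P_m-1-\sigma_m)$.

**JLN: The Quadratic Term.** Fix $u$ with $\lambda(u)\ge1$. We can write
$$V_t(u)=\iint\psi\,d(F_n-F)\,d(F_n-F),\qquad \psi(v,w)=\chi_t(u,v)H_t(v,w)/f(v).$$
Locality gives $|\psi(v,w)|\le\omega(v)\omega(w)$, where $\omega(v)=Cn\lambda(u)^{-1}e^{-a\,d(u,v)^2}$ and $\int\omega\,dF\le C$.

Thus $V_t(u)=n^{-2}\sum_{i,j}\psi^\circ(X_i,X_j)$, where $\psi^\circ$ is centered in each argument and is bounded in absolute value by $\{\omega(v)+C\}\{\omega(w)+C\}$. For the terms with $i\ne j$, apply decoupling (de la Peña and Giné, 1999, Theorem 3.1.1), followed by symmetrization and Khinchin's inequality in each index. Bound the diagonal terms directly. This gives
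$$\|V_t(u)\|_r\le Cn^{-2}\Big\|\sum_i\{\omega(X_i)+C\}^2\Big\|_r\le C\left\{\frac{\|Y(u)\|_r}{\lambda(u)^2}+\frac1n\right\}\le\frac C{\lambda(u)}.\tag{A7}$$

The bounds (A5) and (A7) at $u$, and the $L^r$ bounds on $Y(u)$ and $Z(u)$, also hold conditionally on $X_i=u$. Indeed, moving one observation changes the statistic in (A5) by at most $C/\lambda(u)$, and changes $V_t(u)$ by at most $C\{1+Y(u)/\lambda(u)\}/\lambda(u)$.

**JLN: The Remainder.** Let $\lambda=\lambda(x)$ be large. Put $D=\log\lambda$ and $W_j=\{u:d(x,u)\le jD\}$. On $W_m$, the ratio $\lambda(u)/\lambda$ lies between $D^{-C}$ and $D^C$. Also, $nF(W_m)\le\lambda D^C$. For $u\in W_m$ and $t\ge1$, (A3) and locality give
$$\Omega_t(u):=\int_{d(u,v)>D}\chi_t(u,v)\,(P_t^{-1}+1+|\sigma_t|)(v)\,dF_n(v)\le Ce^{-aD^2}\left[Z(u)+\{1+Y(u)\}^2\right].$$

Consider the event that, at $x$ and at every observation in $W_m$, for all $1\le t\le m$,
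$$|\sigma_t|\le\lambda^{-\theta/2},\qquad|V_t|\le\lambda^{-\theta},\qquad\int\chi_t\,dF_n\le2,\qquad\Omega_t\le\lambda^{-1}.$$
Apply Markov's inequality with high moments, conditionally on each observation, and take a union bound. The event fails with probability $O(\lambda^{-J})$ for every $J$.

On this event, we claim that $|\delta_t-\ell_t|\le C\lambda^{-\theta}$ at $x$ and at all observations in $W_{m-t}$, for $0\le t<m$. For $t=0$ the difference is zero. If the claim holds for all smaller indices, then $|P_t^{-1}-1+\sigma_t|\le C\lambda^{-\theta}$ at all observations in $W_{m-t+1}$. Splitting the integral in (A6) at distance $D$ proves the claim for $t$.

Hence $|P_m(x)-1-\sigma_m(x)|\le C\lambda^{-\theta}$ on the event. Its complement contributes negligibly, by (A4) and the Cauchy–Schwarz inequality. ■

#### A.1.3 Proof of Lemma 3

Let $x=\tau x_n$ and $h=h(x)$. Then $h/x\to0$, and $nhf(x+hz)\to\lambda:=\tau^{-\rho-1/2}$ locally uniformly in $z$. On each bounded interval, the point process $\{(X_i-x)/h\}$ therefore converges in total variation to a Poisson process $\eta$ of intensity $\lambda$. Couple the two so that, with probability tending to one, they agree on intervals that expand to $\mathbb R$.

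Fix a compact set of values $y$. By locality, the largest contribution to $nh\hat f_{b/c}(x+hy)$ over this set from observations with $d(x,X_i)>D$ has expectation $O(e^{-aD^2})$. By (A2), it follows that $nh\hat f_{b/c}(x+hy)\to(\phi_c*\eta)(y)$ in probability, locally uniformly in $y$. The limit is positive. For TS and PA, continuity gives $nh\tilde f(x)\to T(\eta)$ in probability.

For JLN, let $\eta_0=\eta$ and $d\eta_{t+1}=d\eta_t/(\phi*\eta_t)$. For $t\ge1$, every unit interval has $\eta_t$-mass at most $1/\phi(1)$. The preceding paragraph shows that the mass of each atom under $\nu_1/h$ converges in probability to its mass under $\eta_1$.

Suppose the same holds for $\nu_t/h$ and $\eta_t$. Apply (A2) to the finitely many atoms in a bounded interval, and (A3) to the rest. This gives $U_t(x+hy)\to(\phi*\eta_t)(y)$ in probability, locally uniformly, and hence convergence of the masses at step $t+1$. By induction, $nh\tilde f(x)\to T(\eta)$ in probability.

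Thus $\xi_n(\tau)$ converges in distribution to $T(\eta)/\lambda$. For $\tau\ne\tau'$, the corresponding bounded windows are eventually disjoint, so the convergence is joint and the limits are independent. Fourth moments are bounded by the estimates leading to (A4). Both assertions follow. ■

#### A.1.4 Proof of Lemma 4

We have $e(v)=\int\zeta_v\,d(F_n-F)$, where
$$\zeta_v(u)=\int_v^\infty H(x,u)\,dx-1(u>v).$$
These functions are uniformly bounded, and $\zeta_v(u)\to0$ for $u\notin\{0,v\}$. Hence $\sqrt n\,E|e(v)|\to0$ for each $v$.

Since $\int|H(x,u)|f(u)\,du\le Cf(x)$, we also have $\int|\zeta_v|\,dF\le CS(v)$. Therefore
$$E|e(v)|\le C\min\{\sqrt{S(v)/n},\,S(v)\},$$
and the same inequality holds for $S_n-S$. If $\rho>2k$, use dominated convergence. Otherwise, split the integral at $v=n^{1/\rho}$ to obtain $O(n^{-1+k/\rho}\log n)$. This is $o(\Delta_k)$, because $\Delta_k\ge an^{-\gamma_k}$ and $\gamma_k<1-k/\rho$. ■

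#### A.1.5 Proof of Theorem 1

Lemma 2 gives $E|R|\le Cf\min(1,\lambda^{-\theta})$. Passing to the limit with Lemma 3 yields
$$|M(\lambda)-1|\le C\min(1,\lambda^{-\theta})\quad\text{for every }\theta\in(0,1).\tag{A8}$$
Thus the integral in (4) converges absolutely.

Choose $\theta\in(\gamma_k,1)$. Since $\lambda(x)\ge Nf(x)\sqrt x$, for $y\ge1$ we have
$$\int_0^yx^kE|R|\,dx\le CN^{-\theta}y^{k-\rho+\theta(\rho+1/2)},\qquad\int_y^\infty x^kE|R|\,dx\le Cy^{k-\rho}.\tag{A9}$$
Taking $y=x_n$ shows that $\int x^k|R|=O_p(\Delta_k)$. The expected contribution from outside $[\epsilon x_n,x_n/\epsilon]$ is at most $C\epsilon^a\Delta_k$.

Inside this interval, substitute $x=\tau x_n$. Lemma 3 and the boundedness of second moments allow dominated convergence for both the mean and the variance of the integral. Consequently, for $0<\tau_1<\tau_2$,
$$\Delta_k^{-1}\int_{\tau_1x_n}^{\tau_2x_n}x^k\tilde f\,dx\xrightarrow{p}(\rho-k)\int_{\tau_1}^{\tau_2}M(\tau^{-\rho-1/2})\,\tau^{k-\rho-1}d\tau.$$
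Together with $E\tilde f\le Cf$, this proves (6).

With $\bar f$ in place of $\tilde f$, the same limit holds with $M$ replaced by one. With $\Lambda$ in place of $\tilde f$, the limit is zero. Indeed, $\Lambda/f$ is centered, and on this interval its covariances are $O(e^{-a\,d(x,x')^2}+1/n)$. Letting $\epsilon\to0$ and substituting $\lambda=\tau^{-\rho-1/2}$ gives
$$\int x^kR\,dx=\{\kappa(\gamma_k)+o_p(1)\}\Delta_k.$$

Finally, $\int x^k\Lambda-\int x^kd(F_n-F)$ equals $k\int v^{k-1}e(v)\,dv$ if $k>0$, and equals $e(0)$ if $k=0$. Lemmata 1 and 4 now give (5). ■

### A.2 Proof of Theorem 2

**Part (a).** For TS, put $(w_1,w_2)=(1,-c)/(1-c)$. For both estimators,
$$T(\eta)\ge\max\left\{0,\int\psi\,d\eta\right\},\qquad\psi=\sum_iw_i\phi_{c_i}.$$
For TS this is Bernoulli's inequality, and for PA it is the definition. Since $\int\psi=1$ and $\int z^2\psi=0$, the function $\psi$ is negative on some interval. Hence $\int\psi\,d\eta<0$ with positive probability, and $ET(\eta)>E\int\psi\,d\eta=\lambda$.

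**Part (b).** We use the Mecke formula (Last and Penrose, 2017, Theorem 4.1): for nonnegative $g$,
$$E\sum_{z\in\eta}g(z,\eta)=\lambda\int Eg(z,\eta\cup\{z\})\,dz.$$
Here $T(\eta)=\sum_{z\in\eta}\phi(z)(\phi*\eta)(0)/(\phi*\eta)(z)$. Stationarity and the identity $\phi*\phi=\phi_{1/2}$ give
$$M(\lambda)=E\,\frac{\phi_{1/2}(0)+\int\phi_{1/2}\,d\eta}{\phi(0)+\int\phi\,d\eta}.$$

Put $\alpha=\phi(0)$ and $\omega=1-2^{-1/2}$, and define
$$\Psi(t)=\int(1-e^{-t\phi}),\qquad J(t)=\int(\phi_{1/2}-\phi)e^{-t\phi}.$$
Use $1/y=\int_0^\infty e^{-ty}dt$, the formula $E\exp(-t\int\phi\,d\eta)=e^{-\lambda\Psi(t)}$, and the Mecke formula again. Then
$$\begin{aligned}M(\lambda)-1&=\int_0^\infty e^{-\alpha t-\lambda\Psi(t)}\{\lambda J(t)-\alpha\omega\}\,dt\\&=\lambda\int_0^\infty e^{-\alpha t-\lambda\Psi(t)}\{J(t)-\omega(e^{\alpha t}-1)\Psi'(t)\}\,dt.\end{aligned}$$
The second line follows by integration by parts, since $\Psi(\infty)=\infty$.

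Let $s=\alpha t$ and let $\zeta$ be standard normal. Then
$$J(t)=E\left\{\exp(-se^{-\zeta^2})-\exp(-se^{-\zeta^2/2})\right\}\le(2^{-1/2}-3^{-1/2})s<0.13\,s.$$
Jensen's inequality gives $\Psi'(t)=E\exp(-se^{-\zeta^2/2})\ge e^{-s/\sqrt2}$. Hence
$$\omega(e^s-1)\Psi'(t)\ge\omega(e^{\omega s}-e^{-\omega s})\ge2\omega^2s>0.17\,s.$$
The last integrand is therefore negative for every $t>0$.

**Part (c).** Apply the Mecke formula to the first factor of $T(\eta)$:
$$M(\lambda)=\int\phi(z)\,E\prod_{t=1}^{m-1}(\phi*\eta_t^z)(0)\,dz,$$
where the recursion for $\eta_t^z$ starts from $\eta\cup\{z\}$. For $t\ge1$, unit intervals have mass at most $1/\phi(1)$, so the factors are bounded.

As $\lambda\to0$, the distance from $z$ to $\eta$ diverges and $(\phi*\eta)(z)\to0$, both in probability. By induction, $\eta_t^z(\{z\})\to1/\phi(0)$ for $t\ge1$, and each factor tends to $e^{-z^2/2}$. Thus
$$M(0+)=\int\phi(z)e^{-(m-1)z^2/2}dz=m^{-1/2}.$$
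By (A8), $\kappa$ is analytic on the strip $0<\operatorname{Re}\gamma<1$, and $\kappa(0+)=M(0+)-1\neq0$. Its real zeros therefore cannot accumulate in $[0,1)$. ■

### A.3 Proof of Theorem 3

**Upper Bound.** The $L^1$ distance between two quantile functions equals that between their distribution functions. Hence, for two distributions on $[0,\infty)$ with positive finite means,
$$\|L_1-L_2\|_\infty\le\frac2{\mu_2}\int|S_1-S_2|.$$
By Lemma 4,
$$\|L_n-L\|_\infty=O_p(n^{-1/2})+o_p(\Delta_1).\tag{A10}$$

Let $\tilde S(v)=\int_v^\infty\tilde f$ and $S^*=\tilde S/\tilde S(0)$. Then
$$\tilde S(v)-S_n(v)=\int_v^\infty(\bar f-f)+e(v)+\int_v^\infty R.\tag{A11}$$
Evaluate this at $v=0$, and also integrate its absolute value over $v$. Since $\tilde S(0)\to1$ and $\int S_n\to\mu$ in probability, we obtain
$$\|\tilde L-L_n\|_\infty=O_p\left\{\int(1+x)(|\bar f-f|+|R|)\,dx+|e(0)|+\int|e|\right\}.\tag{A12}$$
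By Lemmata 1 and 4 and (A9), the right side is $O_p(b^m+\Delta_1)+o_p(n^{-1/2})$. With (A10), this proves the first assertion of (a).

The same argument applies to the uncorrected estimator, with $\bar f=K_bf$ and $R=0$. It gives the bound quoted in Section 3.2.

**Expansions.** Fix $p$ and put $v=Q(p)$. For any distribution $F_1$ on $[0,\infty)$, we have $\int_0^pQ_1=\int_0^{Q_1(p)}(p-F_1)$. By monotonicity,
$$\left|\int_0^pQ_1-\int_0^v(p-F_1)\right|\le|Q_1(p)-v|\,|F_1(v)-p|.$$
For $F_1=F_n$ or $F_1=1-S^*$, (A11) shows that $F_1-F=O_p(\varepsilon_n)$ at each fixed point. Since $f>0$, it follows that $Q_1(p)\to v$ in probability. The right side is thus $o_p(\varepsilon_n)$.

Let $Q^*$ and $Q_n$ be the quantile functions of $1-S^*$ and $F_n$. Using (A11) and $\int|R|=O_p(\Delta_0)=o_p(\Delta_1)$, we get
$$\int_0^p(Q^*-Q_n)=\int_0^v(S^*-S_n)+o_p(\varepsilon_n)=b^m\int_0^vB+o_p(\varepsilon_n).$$
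Theorem 1 with $k=0$ and $k=1$ gives
$$\int_0^1(Q^*-Q_n)=b^m\int_0^\infty B+\kappa(\gamma_1)\Delta_1+o_p(\varepsilon_n).$$
Expanding the ratio that defines the Lorenz curve proves (7).

The remainder in (7), divided by $\varepsilon_n$, tends to zero in probability for each $p$, and its supremum over $p$ is $O_p(1)$. Its integral therefore tends to zero in probability. This proves (8).

**Lower Bound.** If $\beta\equiv0$, then differentiation shows that $B(x)$ is a multiple of $xf(x)$. Differentiating again contradicts Assumption 3. Thus $\beta\not\equiv0$. Since $\beta(1-)=0$ and $L(1-)=1$, the functions $\beta$ and $L$ are linearly independent on $(0,1)$.

Choose $p_1,p_2$ so that the vectors $(\beta(p_i),L(p_i))$ are linearly independent. Applying (7) at these two points gives
$$\|\tilde L-L_n\|_\infty\ge a(b^m+\Delta_1)-o_p(\varepsilon_n).\tag{A13}$$
Furthermore,
$$\min_b\left\{b^m+(nb^{1/2})^{-\gamma_1}\right\}\asymp n^{-2m\gamma_1/(2m+\gamma_1)}=n^{-\vartheta_m}.$$
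This order is attained at $b=n^{-\vartheta_m/m}$, which satisfies Assumption 2. The sign of $\vartheta_m-1/2$ is that of $\rho-\rho_m$.

If $\rho>\rho_m$, this choice of $b$ and (A12) give root-$n$ equivalence. If $\rho\le\rho_m$, then $\varepsilon_n\asymp b^m+\Delta_1$ for every sequence $b$, and (A13) excludes it. If $\rho<\rho_m$, the error in (A10) is $o_p(\varepsilon_n)$, so (A13) also holds with $L$ in place of $L_n$. Together with (a), this proves (b) and (c). ■

### A.4 Proof of Theorem 4

Put $y=N^{1/4}$. The estimator $\check f$ has a decomposition as in Lemma 2, with $\bar f$, $H$ and $R$ replaced for $x>y$ by $K_bf$, $K_x$ and zero. The new kernel is local, and its integral in $x$ tends to one. Lemma 4 therefore applies.

By Lemma 1, the nonrandom term in (A12) is $O(b^m+by^{-\rho})$. If $\rho\ge2$, then $by^{-\rho}\le b^{3/4}n^{-1/2}$. If $\rho<2$, then $by^{-\rho}\le n^{-\rho/4}\le n^{-1+1/\rho}$.

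Next, apply (A9) with $k=0$ and $k=1$, taking $\theta$ close to one. For every $\epsilon>0$,
$$\int_0^y(1+x)E|R|\,dx=O(N^{-5/8+\epsilon}).$$
The condition $nb^3\to\infty$ gives $N\ge n^{5/6}$ eventually. Since $(5/6)(5/8)>1/2$, this term is $o(n^{-1/2})$ for small $\epsilon$. In particular $\int\check f\to1$ in probability, so (A12) holds for $\check L$ and gives the stated Lorenz bounds.

For the MISE, use Lemma 2 with $r=2$ and $\theta=1/2$, together with $E\Lambda^2\le Cf^2/\lambda$. The random part contributes at most $C\int f/(nh)=O(1/N)$. The nonrandom part contributes $O(b^{2m}+b^2y^{-2\rho-3})=O(b^{2m}+1/N)$. ■

## References

[1] Bickel, P. J., and Y. Ritov (2003): "Nonparametric Estimators Which Can Be 'Plugged-In'," *Annals of Statistics*, 31, 1033–1053.

[2] Chen, S. X. (2000): "Probability Density Function Estimation Using Gamma Kernels," *Annals of the Institute of Statistical Mathematics*, 52, 471–480.

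[3] de la Peña, V. H., and E. Giné (1999): *Decoupling: From Dependence to Independence*. New York: Springer.

[4] Giné, E., and R. Nickl (2008): "Uniform Central Limit Theorems for Kernel Density Estimators," *Probability Theory and Related Fields*, 141, 333–387.

[5] Goldie, C. M. (1977): "Convergence Theorems for Empirical Lorenz Curves and Their Inverses," *Advances in Applied Probability*, 9, 765–791.

[6] Hall, P., and R. D. Murison (1993): "Correcting the Negativity of High-Order Kernel Density Estimators," *Journal of Multivariate Analysis*, 47, 103–122.

[7] Hirukawa, M., and M. Sakudo (2012): "Nonparametric Multiplicative Bias Correction for Kernel-Type Density Estimation Using Positive Data," DBJ Discussion Paper Series, No. 1209.

[8] Igarashi, G., and Y. Kakizawa (2018): "Multiplicative Bias Correction for Asymmetric Kernel Density Estimators Revisited," Department of Policy and Planning Sciences Discussion Paper No. 1355, University of Tsukuba.

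[9] Igarashi, G., and Y. Kakizawa (2020): "Higher-Order Bias Corrections for Kernel Type Density Estimators on the Unit or Semi-Infinite Interval," *Journal of Nonparametric Statistics*, 32, 617–647.

[10] Jones, M. C., O. Linton, and J. P. Nielsen (1995): "A Simple Bias Reduction Method for Density Estimation," *Biometrika*, 82, 327–338.

[11] Last, G., and M. Penrose (2017): *Lectures on the Poisson Process*. Cambridge: Cambridge University Press.

[12] Ouimet, F. (2026): "Minimax Properties of Gamma Kernel Density Estimators under $L^p$ Loss and $\beta$-Hölder Smoothness of the Target," arXiv:2602.10103.

[13] Terrell, G. R., and D. W. Scott (1980): "On Improving Convergence Rates for Nonnegative Kernel Density Estimators," *Annals of Statistics*, 8, 1160–1163.

[14] "The Integrated Quantile Process under Heavy Tails" (2026), arXiv:2612.17959.
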